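\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathpazo,enumerate,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\vspace{5pt}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Decomposing a many-to-one matching market into a one-to-one market under the usual notion of stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neme and Oviedo split firms with path-independent choice functions into unit-demand copies, and recover the stable matchings by modifying the notion of stability. We determine when the usual notion suffices. If the choice functions also satisfy the law of aggregate demand, there is a one-to-one market with the same workers, and with one copy per filled position, such that merging the copies is an isomorphism between the lattices of stable matchings. More generally, we characterize the markets with path-independent choice functions for which such an isomorphism exists. The copies in these results depend on the whole market. If they may depend only on their own firm, then auxiliary workers and copies of capacity two suffice for every path-independent choice function, and we characterize when capacity one suffices. For a firm that hires by priority under a polymatroid constraint on types, capacity one suffices for all sets of applicants and all priorities if and only if the constraint comes from nested reserves.
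\end{abstract}

\section{Introduction}

Much of what is known about college admissions was first proved for the marriage problem. With responsive preferences the transfer is direct: a firm with $q$ positions is replaced by $q$ copies, and merging the copies identifies the stable matchings of the two markets \citep{RS89}. Firms with reserves, ceilings or several kinds of jobs need not be responsive, although their choice functions are often path-independent. It is natural to ask how far the identification extends to them.

\citet{NO} give an answer for all path-independent choice functions. They create one copy of a firm for each linear order in its Aizerman--Malishevski decomposition, which may require exponentially many copies. Their isomorphism uses a new solution concept, stability*, under which a copy takes into account the partners of all the other copies of its firm. They show by example that their construction fails under the usual notion of stability, and that their isomorphism does not preserve the firms' order.

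Our main result, Theorem~\ref{main}, obtains the isomorphism under the usual notion of stability in every market where this is possible. Among markets with path-independent choice functions, these are the ones whose stable set has two properties. It is closed under giving all workers the better, or all workers the worse, of their partners in two stable matchings; and consecutive stable matchings differ by one cyclic exchange of workers. Both properties hold under the law of aggregate demand. The one-to-one market has the original workers and one copy for each position filled at a stable matching, which is the least possible number. The isomorphism preserves the orders of both sides.

The copies in Theorem~\ref{main} are built from the stable set, so they depend on the workers' preferences. We therefore also study decompositions that depend only on the firm, and here we allow the firm to have auxiliary workers of its own. Theorem~\ref{two} shows that every path-independent choice function has such a decomposition if some copies may hire two workers. Theorem~\ref{one} gives a finite, necessary and sufficient condition for unit-demand copies to be enough. Theorem~\ref{nested} solves this condition for firms that hire by priority under a polymatroid constraint on types: it holds for all sets of applicants and all priorities exactly when the constraint comes from nested reserves. In particular, the dependence on the market in Theorem~\ref{main} cannot be removed, even for a firm with two positions and five applicants.

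The closest result to Theorem~\ref{main} is due to \citet{K26}, who extends a theorem of Fleiner on detachments. In a more general many-to-many model with the law of aggregate demand, he splits the agents, also in a market-dependent way, and embeds the stable set as a sublattice of the stable set of a marriage market. That market may have additional stable matchings. In the many-to-one case we eliminate all of them. An abstract isomorphism also follows from distributivity \citep{A02} and the theorem of \citet{B84}, but the agents of the resulting marriage market are unrelated to the original ones. Without the law of aggregate demand, any finite lattice can arise in a many-to-many market \citep{EF}. Among constructions that treat each firm separately, \citet{D24} obtains a bijection for sequential choice functions \citep[see also][]{KS}, and \citet{DK} reduce path-independent agents to agents with weak orders, who may sign several contracts.

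We borrow several tools. Rotations are due to \citet{IL}, and were developed for choice functions by \citet{FZ} and \citet{K24}. Forcing one rotation to precede another through an extra entry in a preference list is a device from the marriage model \citep{GI}. The connection between stable matchings and networks of gates is due to \citet{MS} and \citet{S94}. Identities like the one in Theorem~\ref{one} appear in the catalytic comparator circuits of \citet{RZ} and in the imsets of \citet{St}; the point here is to identify the terms that yield a bijection.

Section~\ref{prel} describes the markets. Section~\ref{res} contains the four theorems and their proofs, and Section~\ref{fin} closes with open questions.

\section{Preliminaries}\label{prel}

Subsection~\ref{many} recalls the many-to-one model and the known facts that we use. Subsection~\ref{assoc} says what it means to replace a firm by copies. We write $S+w$ for $S\cup\{w\}$ and $S-w$ for $S\setminus\{w\}$.

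\subsection{Many-to-one matching market}\label{many}

A \textbf{market} $\M$ has a finite set of firms $\Phi$ and a set $\W$ of $k$ workers. Worker $w$ has a strict preference $P_w$ over $\Phi\cup\{\emptyset\}$, with weak version $R_w$. Firm $\varphi$ has a choice function $C_\varphi$, with $C_\varphi(S)\subseteq S$ for each $S\subseteq\W$.

All choice functions in this paper are \textbf{path-independent}: $C(S\cup S')=C(C(S)\cup S')$. Equivalently, they are \textbf{substitutable} ($S\subseteq S'$ implies $C(S')\cap S\subseteq C(S)$) and \textbf{consistent} ($C(S')\subseteq S\subseteq S'$ implies $C(S)=C(S')$). By \citet{AM}, such a function is described by finitely many strict lists of workers: $C(S)$ collects the first member of $S$, if any, on each list. It satisfies the \textbf{law of aggregate demand} (LAD) if $S\subseteq S'$ implies $|C(S)|\le|C(S')|$. A market is \textbf{one-to-one} if each firm is described by a single list. Such a market satisfies LAD.

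A \textbf{matching} $\mu$ gives each worker a partner $\mu(w)\in\Phi\cup\{\emptyset\}$, and $\mu(\varphi)$ is the set of workers assigned to $\varphi$. It is \textbf{stable} if $\mu(w)R_w\emptyset$ for all $w$, $C_\varphi(\mu(\varphi))=\mu(\varphi)$ for all $\varphi$, and no pair satisfies both $\varphi P_w\mu(w)$ and $w\in C_\varphi(\mu(\varphi)+w)$. The set of stable matchings is $\St(\M)$. Let
\[
D_\varphi(\mu)=\{w\in\W:\varphi R_w\mu(w)\}.
\]
A matching with $\mu(w)R_w\emptyset$ for all $w$ is stable if and only if
\begin{equation}\label{stab}
C_\varphi(D_\varphi(\mu))=\mu(\varphi)\quad\text{for each }\varphi\in\Phi.
\end{equation}
Indeed, stability and substitutability give $C_\varphi(D_\varphi(\mu))\subseteq\mu(\varphi)$, and consistency gives both the equality and the converse.

Write $\mu\le\mu'$ if $\mu(w)R_w\mu'(w)$ for all $w$. The matching $\mu\wedge\mu'$ gives each worker the better of her two partners, and $\mu\vee\mu'$ gives her the worse. We use three known facts.

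\begin{enumerate}
\item[(F1)] $(\St(\M),\le)$ is a non-empty lattice. For stable matchings, $\mu\le\mu'$ if and only if $C_\varphi(\mu(\varphi)\cup\mu'(\varphi))=\mu'(\varphi)$ for every firm \citep{B88}.
\item[(F2)] Worker-proposing deferred acceptance returns the least stable matching, in whatever order the offers are made. When workers are added, the original workers are weakly worse off at this matching \citep[see][]{RS90,CY}.
\item[(F3)] Under LAD, each agent has the same number of partners at all stable matchings, and $\St(\M)$ is closed under $\wedge$ and $\vee$ \citep{A02,F03}.
\end{enumerate}

\subsection{An associated market}\label{assoc}

A \textbf{block} $\B$ for a firm consists of finitely many \textbf{copies} and a finite, possibly empty, set of \textbf{auxiliary workers}. Each of these workers, and each worker in $\W$, has a strict list of acceptable copies of the block. Each copy has a choice function on the original workers and the auxiliary workers of the block. The block is \textbf{one-to-one} if each copy is described by a single list.

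Given disjoint blocks $(\B_\varphi)_{\varphi\in\Phi}$, the \textbf{associated market} $M$ contains $\W$ and all copies and auxiliary workers. The list of $w\in\W$ is obtained by replacing each of her acceptable firms with her list in that firm's block. For a matching $\lambda$ of $M$, let $T(\lambda)$ assign to $\varphi$ the members of $\W$ matched with its copies.

We call $T$ an \textbf{isomorphism} if it is a bijection from $\St(M)$ to $\St(\M)$ such that $\lambda\le\lambda'$ if and only if $T(\lambda)\le T(\lambda')$. By (F1), it then preserves the firms' order too. In a one-to-one market, that order is the unanimous preference of the copies.

\begin{example}\label{ex}
The running example of \citet{NO} has the preferences
\begin{align*}
\varphi_1&: w_1w_2,\ w_1w_3,\ w_2w_4,\ w_3w_4,\ w_1,\ w_2,\ w_3,\ w_4 & w_1,w_2&:\varphi_2,\varphi_1\\
\varphi_2&: w_3w_4,\ w_1w_3,\ w_2w_4,\ w_1w_2,\ w_4,\ w_3,\ w_2,\ w_1 & w_3,w_4&:\varphi_1,\varphi_2,
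\end{align*}
where a firm chooses the first available set. The least stable matching gives every worker her first choice. The other three arise by exchanging $w_1$ with $w_4$, $w_2$ with $w_3$, or both. Their associated market has twelve copies and only one stable matching.\hfill$\Diamond$
\end{example}

\section{Results on the set of stable matchings}\label{res}

In Subsection~\ref{iso} the market is fixed, and we determine when one-to-one blocks can make $T$ an isomorphism. In Subsection~\ref{local} the same blocks must work for all preferences of the workers. Subsection~\ref{dist} applies the resulting criterion to distributional constraints.

\subsection{The isomorphism between markets}\label{iso}

\begin{definition}
A market $\M$ is \textbf{regular} if
\begin{enumerate}
\item[(R1)] $\St(\M)$ is closed under $\wedge$ and $\vee$; and
\item[(R2)] whenever $\mu'$ is an immediate successor of $\mu$ in $\St(\M)$, there is a permutation $d$ of $\{w:\mu(w)\ne\mu'(w)\}$, consisting of a single cycle, such that $\mu'(w)=\mu(d(w))\in\Phi$ for each $w$ in this set.
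\end{enumerate}
\end{definition}

By (R2), each agent in a regular market has the same number of partners at all stable matchings. We denote this number by $q_\varphi$ for firm $\varphi$. The next lemma is the familiar description of a rotation \citep[see][]{FZ,K24}. We include a proof for completeness.

\begin{lemma}\label{lad}
If all firms satisfy LAD, the market is regular.
\end{lemma}

\begin{proof}
Condition (R1) is part of (F3). Let $\mu'$ immediately succeed $\mu$, and let $U$ be the set of workers whose partners differ. By (F3), they are matched at both matchings.

For $w\in U$, let $n(w)$ be her best firm $\varphi$ below $\mu(w)$ with $w\in C_\varphi(D_\varphi(\mu)+w)$. By substitutability $\mu'(w)$ qualifies, so $n(w)R_w\mu'(w)$. For $\varphi=n(w)$ we thus have $D_\varphi(\mu)\subseteq D_\varphi(\mu)+w\subseteq D_\varphi(\mu')$. Substitutability, LAD and (F3) give
\[
C_\varphi(D_\varphi(\mu)+w)=\mu(\varphi)+w-d(w)
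\]
for some $d(w)\in\mu(\varphi)$. This worker is also rejected from $D_\varphi(\mu')$, so $d(w)\in U$.

Take a cycle of the map $d$, and obtain $\nu$ from $\mu$ by moving each worker $w$ of the cycle to $n(w)$. For every firm, $|\nu(\varphi)|=|\mu(\varphi)|$, and substitutability gives $C_\varphi(D_\varphi(\nu))\subseteq\nu(\varphi)$. By LAD the inclusion is an equality, so $\nu$ is stable. Since $\mu<\nu\le\mu'$, we have $\nu=\mu'$.
\end{proof}

\begin{theorem}\label{main}
For a market $\M$ with path-independent choice functions, the following are equivalent.
\begin{enumerate}[(a)]
\item There are one-to-one blocks for which $T$ is a bijection from $\St(M)$ to $\St(\M)$.
\item $\M$ is regular.
\item There are one-to-one blocks with no auxiliary workers, and with exactly as many copies of each firm as it hires workers at a stable matching, for which $T$ is an isomorphism.
\end{enumerate}
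In particular, (c) holds whenever all firms satisfy LAD.
\end{theorem}

\begin{proof}
Clearly (c) implies (a), and the last sentence follows from the equivalence and Lemma~\ref{lad}.

\medskip\noindent\textbf{(a) implies (b).} The market $M$ is regular by Lemma~\ref{lad}, and $T$ commutes with $\wedge$ and $\vee$. Hence (R1) holds in $\M$ and the bijection $T$ is an isomorphism. Two consecutive stable matchings of $\M$ are therefore the images of two consecutive stable matchings of $M$, which differ by one cyclic exchange. Delete from this cycle the workers who move within a block. What remains is the cycle required by (R2).

\medskip\noindent\textbf{(b) implies (c).} Let $\mu_0$ be the least stable matching. Call a stable matching $\rho$ \textbf{irreducible} if it has exactly one immediate predecessor $\rho^-$. It \textbf{moves} $w$ if $\rho(w)\ne\rho^-(w)$. Fix a permutation $d_\rho$ of these workers as in (R2). If $\rho$ moves $w$ and $\mu$ is stable, then
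\begin{equation}\label{irr}
\rho\le\mu\ \Longrightarrow\ \rho(w)R_w\mu(w),\qquad\quad
\rho\not\le\mu\ \Longrightarrow\ \mu(w)R_w\rho^-(w).
\end{equation}
The second implication holds because $\rho\not\le\mu$ gives $\mu\wedge\rho\le\rho^-$. Thus $\rho^-(w)$ and $\rho(w)$ are consecutive stable partners of $w$, and $\rho$ is the least stable matching that assigns her to $\rho(w)$.

Conversely, let $\varphi\ne\mu_0(w)$ be a stable partner of $w$. By (R1) there is a least stable matching assigning $w$ to $\varphi$. It is not the join of two smaller ones, so it is irreducible and moves $w$. Hence each move between consecutive stable partners of a worker is made by exactly one irreducible matching.

\medskip\noindent\emph{The copies.} If $\rho$ moves $w$ to $\varphi$, say that $w$ succeeds $d_\rho(w)$ at $\varphi$. Each stable partner of $\varphi$ has at most one successor. She succeeds nobody if she is in $\mu_0(\varphi)$, and exactly one worker otherwise. If $\rho$ moves a worker to $\varphi$ and $\rho'$ moves her away, then $\rho<\rho'$ by \eqref{irr}. So the stable partners of $\varphi$ split into $q_\varphi$ sequences of the form
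\[
u_0,u_1,\dots,u_p,\qquad u_0\in\mu_0(\varphi),
\]
where $u_i$ succeeds $u_{i-1}$ through $\rho_i$, and $\rho_1<\dots<\rho_p$. Create one copy $f$ for each sequence, and call $u_0,\dots,u_p$ its \textbf{occupants}, from earliest to latest.

By \eqref{irr}, a stable matching $\mu$ assigns exactly one occupant of $f$ to $\varphi$. It is $u_i$, where $i$ is the number of indices $j$ with $\rho_j\le\mu$. Denote her by $\lambda_\mu(f)$. Then $\lambda_\mu$ is a one-to-one matching and $T(\lambda_\mu)=\mu$. Also by \eqref{irr}, $\rho_j\le\mu\vee\mu'$ if and only if $\rho_j\le\mu$ or $\rho_j\le\mu'$. Hence $\lambda_{\mu\vee\mu'}(f)$ is the later of $\lambda_\mu(f)$ and $\lambda_{\mu'}(f)$.

\medskip\noindent\emph{The lists.} A worker lists all copies of $\varphi$. If she is an occupant of one of them, she puts that one \emph{last}; the order is otherwise arbitrary.

Copy $f$ of $\varphi$ ranks its occupants in the order $u_p,\dots,u_0$. Say that $w$ \textbf{reaches} $\varphi$ at $\rho$ if $\rho^-(w)P_w\varphi R_w\rho(w)$. Given $w$ and $\varphi$, this happens for at most one irreducible $\rho$. If $w$ is not an occupant of $f$, reaches $\varphi$ at $\rho$, and $\lambda_{\rho^-}(f)=u_i$ with $i\ge1$, insert $w$ between $u_i$ and $u_{i-1}$. Workers inserted in the same gap are ordered arbitrarily. Nobody else is acceptable to $f$.

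\begin{claim}
For each $\mu\in\St(\M)$, the matching $\lambda_\mu$ is stable in $M$.
\end{claim}

All partners at $\lambda_\mu$ are mutually acceptable. Suppose that $w$ is acceptable to a copy $f$ of $\varphi$ and prefers it to $\lambda_\mu(w)$. If $w$ is the occupant $u_i$, she ranks $f$ last among the copies of $\varphi$, so $\varphi P_w\mu(w)$. Then $i<p$ and $\rho_{i+1}\le\mu$, and $f$ holds a later occupant. If $w$ was inserted, she reaches $\varphi$ at some $\rho$. Since $\varphi R_w\mu(w)$, \eqref{irr} gives $\rho\le\mu$, so $\lambda_\mu(f)$ is no earlier than $\lambda_{\rho^-}(f)$. In both cases $f$ prefers its partner to $w$.

\begin{claim}
Every $\lambda\in\St(M)$ equals $\lambda_\mu$ for some $\mu\in\St(\M)$.
\end{claim}

At $\lambda_{\mu_0}$ every copy holds its last acceptable worker. By (F3) every copy is matched at $\lambda$, so $\lambda_{\mu_0}\le\lambda$ by (F1). Choose a maximal $\mu\in\St(\M)$ with $\lambda_\mu\le\lambda$. Every copy weakly prefers $\lambda$ to $\lambda_\mu$. Suppose that $U=\{w:\lambda(w)\ne\lambda_\mu(w)\}$ is non-empty.

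A worker $w\in U$ is matched at both matchings. Since she ranks $\lambda_\mu(w)$ last among the copies of $\mu(w)$, the copy $\lambda(w)$ belongs to a worse firm. She is acceptable to this copy, so she has a stable partner in $\M$ worse than $\mu(w)$. Let $\rho_w$ be the irreducible matching that moves her away from $\mu(w)$, and let $\rho$ be minimal in $\{\rho_w:w\in U\}$.

Say that a copy $f$ is \textbf{behind} if $\lambda_\mu(f)$ is earlier than $\lambda_{\rho^-}(f)$. Then
\begin{equation}\label{behind}
f\text{ is behind}\ \Longrightarrow\ \lambda(f)=\lambda_\mu(f).
\end{equation}
Otherwise $u=\lambda_\mu(f)$ would belong to $U$ and satisfy $\rho_u\le\rho^-$, contrary to minimality.

Take any $w\in U$ with $\rho_w=\rho$, and let $f^*=\lambda_\rho(w)$. Let $F$ consist of the copies, other than $f^*$, of the firms that $w$ reaches at $\rho$. These are exactly the copies that she ranks strictly between $\lambda_\mu(w)$ and $f^*$, and she is an occupant of none of them. By construction, $f\in F$ prefers $w$ to $\lambda_\mu(f)$ if and only if $f$ is behind. We draw three conclusions.
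\begin{enumerate}[(i)]
\item \emph{Worker $w$ weakly prefers $f^*$ to $\lambda(w)$.} Otherwise $f=\lambda(w)$ lies in $F$ and prefers $w$ to $\lambda_\mu(f)$. It is then behind, contradicting \eqref{behind}.
\item \emph{No copy in $F$ is behind.} By (i) and \eqref{behind}, such a copy would block $\lambda$ together with $w$.
\item \emph{Copy $f^*$ is not behind, $d_\rho(w)\in U$, and $\rho_{d_\rho(w)}=\rho$.} Since $\rho\not\le\mu$, the occupant $\lambda_\mu(f^*)$ is earlier than $w$. By (i) and stability, $\lambda(f^*)\ne\lambda_\mu(f^*)$, so $f^*$ is not behind. Hence $\lambda_\mu(f^*)$ is the occupant immediately before $w$, who is $d_\rho(w)$.
\end{enumerate}
Because $d_\rho$ is a single cycle, (iii) shows that these conclusions apply to every worker moved by $\rho$. In particular, $\mu$ and $\rho^-$ agree on these workers. Define $\nu(w)=\rho(w)$ for them, and $\nu(w)=\mu(w)$ for all others. We check \eqref{stab} for $\nu$.

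If no worker reaches $\varphi$ at $\rho$, then by (R2) no worker leaves it either. So $D_\varphi(\nu)=D_\varphi(\mu)$ and $\nu(\varphi)=\mu(\varphi)$. If some worker reaches $\varphi$ at $\rho$, no copy of $\varphi$ is behind, so $(\mu\vee\rho^-)(\varphi)=\mu(\varphi)$. The matchings $\mu\vee\rho$ and $\mu\vee\rho^-$ differ exactly by the moves of $\rho$, and therefore $(\mu\vee\rho)(\varphi)=\nu(\varphi)$. Since $\mu\vee\rho$ is stable and $\nu\le\mu\vee\rho$,
\[
C_\varphi(D_\varphi(\mu\vee\rho))=\nu(\varphi)\subseteq D_\varphi(\nu)\subseteq D_\varphi(\mu\vee\rho).
\]
Consistency gives $C_\varphi(D_\varphi(\nu))=\nu(\varphi)$.

Thus $\nu$ is stable and $\mu<\nu$, while $\lambda_\nu\le\lambda$ by (i). This contradicts the choice of $\mu$ and proves the claim.

By the two claims, $T$ is a bijection. As shown in the first part of the proof, it is then an isomorphism.
\end{proof}

The number of copies in (c) is at most $k$. It is the least possible, since a firm that hires $q_\varphi$ workers needs $q_\varphi$ copies.

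\medskip\noindent\textbf{Example \ref{ex} (continued)} \textit{There are two irreducible matchings, one for each exchange, and both immediately succeed $\mu_0$. No insertion is needed, and we obtain four copies:}
\[
f_{11}:w_1,w_4\qquad f_{12}:w_2,w_3\qquad f_{21}:w_4,w_1\qquad f_{22}:w_3,w_2.
\]
\textit{This one-to-one market has exactly the four required stable matchings.}\hfill$\Diamond$

\begin{example}\label{irreg}
Not every market is regular. Consider
\[
\varphi_1:w_1,\ w_2w_3,\ w_2,\ w_3\qquad \varphi_2:w_2,\ w_1\qquad
w_1:\varphi_2,\varphi_1\qquad w_2:\varphi_1,\varphi_2\qquad w_3:\varphi_1.
\]
Giving all workers their first choice is stable, and so is giving all firms theirs. Firm $\varphi_1$ hires two workers in one case and one in the other. By Theorem~\ref{main}, no one-to-one blocks make $T$ a bijection.\hfill$\Diamond$
\end{example}

\subsection{Blocks that depend only on the firm}\label{local}

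For $S\subseteq\W$, let $\B|S$ be the market formed by the copies and auxiliary workers of $\B$ together with the workers in $S$.

\begin{definition}
A block $\B$ is a \textbf{decomposition} of $C$ if, for every $S\subseteq\W$, the market $\B|S$ has exactly one stable matching, and the members of $S$ matched at it are those in $C(S)$.
\end{definition}

\begin{lemma}\label{loc}
Given the firms and their blocks, $T$ is an isomorphism for all preferences of the workers if and only if each $\B_\varphi$ is a decomposition of $C_\varphi$.
\end{lemma}

\begin{proof}
For necessity, let the workers in $S$ accept only $\varphi$ and the others accept no firm. Then $\M$ has a single stable matching, at which $\varphi$ hires $C_\varphi(S)$, and $\B_\varphi|S$ is a separate component of $M$.

For sufficiency, let $\lambda$ give no worker an unacceptable partner, and put $\mu=T(\lambda)$. An original worker outside $D_\varphi(\mu)$ prefers no copy of $\varphi$ to her partner. One in $D_\varphi(\mu)\setminus\mu(\varphi)$ prefers all those on her list, as if she were unmatched. So $\lambda$ is stable if and only if it induces a stable matching of $\B_\varphi|D_\varphi(\mu)$ for every $\varphi$. By \eqref{stab}, this forces $\mu$ to be stable, and each stable $\mu$ arises from exactly one such $\lambda$.

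Clearly $T$ is monotone. If $\mu\le\mu'$, then $D_\varphi(\mu)\subseteq D_\varphi(\mu')$ for all $\varphi$, so (F2), applied in each block, shows that $T^{-1}$ is monotone.
\end{proof}

The next result covers the whole domain of \citet{NO}. By Example~\ref{irreg}, its bound of two workers cannot be lowered.

\begin{theorem}\label{two}
Every path-independent choice function $C$ has a decomposition in which each copy either has a single list, or accepts just three auxiliary workers $a,b,c$ and has the preference $a,\ bc,\ b,\ c$. The size of the block is linear in the total length of any given Aizerman--Malishevski lists of $C$.
\end{theorem}

\begin{proof}
Workers on no list are never chosen; give them empty lists and disregard them. For any other worker, $w\notin C(Y+w)$ if and only if, on every list containing $w$, some member of $Y$ precedes her. All these conditions are computed by one acyclic circuit of linear size with binary OR gates, binary AND gates, and gates that duplicate a wire. Its inputs $y_w$ indicate whether $w\in Y$, and its outputs $g_w$ indicate whether $w\notin C(Y+w)$. Omit $g_w$ if $w$ heads a list.

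Make each wire an auxiliary worker, and create the following copies.
\begin{itemize}
\item For an OR gate with inputs $a,b$ and output $c$: a copy with list $a,b,c$.
\item For an AND gate with inputs $a,b$ and output $c$: a copy with list $a,b$ and a copy with list $b,c$. Worker $b$ ranks them in this order.
\item For a gate duplicating $a$ into $b,c$: a copy with preference $a,\ bc,\ b,\ c$.
\item For each original worker $w$: a copy with list $g_w,w,y_w$. It is the only copy she accepts.
\end{itemize}
Each wire lists first the copy that accepts it at its origin, and then those that accept it at its destination, if any. The copy of $w$ is the origin of $y_w$ and the destination of $g_w$.

Take a stable matching of $\B|S$, which exists by (F1). Call a wire on if it is not matched with its first choice. By \eqref{stab}, the states of the wires obey all gates and determine the matching. Moreover, $Y=\{w:y_w\text{ is on}\}$ satisfies
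\[
Y=S\cup\{w:w\notin C(Y+w)\}.
\]
Hence $C(Y)\subseteq S\subseteq Y$. Consistency gives $C(Y)=C(S)$, and path-independence gives $C(Y+w)=C(S+w)$ for all $w$. So $S$ determines $Y$, and with it the matching. Finally, $w\in S$ is matched if and only if $g_w$ is off or omitted, that is, if and only if $w\in C(S)$.
\end{proof}

We turn to one-to-one decompositions. An \textbf{event} is a family of subsets of $\W$ that is closed under taking supersets. Two events $A,B$ form an \textbf{admissible pair} if neither contains the other and no single arrival triggers both:
\begin{equation}\label{adm}
\text{there are no $S$ and $w$ with } S\notin A\cup B \text{ and } S+w\in A\cap B.
\end{equation}
Given $C$, let $Z(S)=S\setminus C(S)$ and define the families
\[
X_w=\{S:w\in S\},\qquad Z_w=\{S:w\in Z(S)\},\qquad Q_j=\{S:|C(S)|\ge j\}.
\]
We write multisets of families as formal sums of symbols $[A]$, with the empty family counted as zero.

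\begin{theorem}\label{one}
A path-independent choice function $C$ has a one-to-one decomposition if and only if there are admissible pairs $(A_g,B_g)$, $g=1,\dots,m$, with $m\ge0$, such that
\begin{equation}\label{bal}
\sum_{w}[X_w]+\sum_g\big([A_g\cup B_g]+[A_g\cap B_g]\big)
=\sum_{w}[Z_w]+\sum_{j=1}^k[Q_j]+\sum_g\big([A_g]+[B_g]\big).
\end{equation}
In that case there is one with $m$ auxiliary workers and at most $m+k$ copies.
\end{theorem}

\begin{proof}
\textbf{Necessity.} Let $\B$ be a one-to-one decomposition with $h$ auxiliary workers, and let $\lambda_S$ be the stable matching of $\B|S$. We may assume that acceptability is mutual. For a worker $v$ and a copy $f$ on her list, let $O_{vf}$ be the family of sets $S$ such that $v$ is present in $\B|S$ and weakly prefers $f$ to $\lambda_S(v)$. Let $U_v$ be the family of sets for which she is present and unmatched. These are events by (F2). For the first copy on her list, $O_{vf}=X_v$, where we put $X_v=2^{\W}$ if $v$ is auxiliary.

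Let $f$ have the list $v_1,\dots,v_p$. Put $H_0=\emptyset$ and $H_i=O_{v_1f}\cup\dots\cup O_{v_if}$, and consider the pairs $(H_{i-1},O_{v_if})$. The union of such a pair is $H_i$. By \eqref{stab}, its intersection is the event that $v_i$ is present and strictly prefers $f$ to her partner. This is $O_{v_if'}$ for the next copy $f'$ on her list, or $U_{v_i}$ if there is none. Summing $[A\cup B]+[A\cap B]-[A]-[B]$ over these pairs, for all copies, therefore gives
\[
\sum_f[H_f]+\sum_v\big([U_v]-[X_v]\big),
\]
where $H_f$ is the event that $f$ is matched. For $w\in\W$ we have $U_w=Z_w$.

Consider the multiset formed by the events $H_f$ and the events $U_v$ with $v$ auxiliary. Each $S$ lies in exactly $|C(S)|+h$ of its members. While two members are not nested, replace them by their union and intersection, and add this pair to our collection. The counts do not change, and the process ends because the sum of the squared cardinalities increases. The final chain is determined by the counts: apart from empty families, it consists of $h$ copies of $2^{\W}$ and the families $Q_j$. This proves \eqref{bal}.

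Nested pairs cancel in \eqref{bal} and can be discarded. The added pairs satisfy \eqref{adm}, because substitutability gives $|C(S+w)|\le|C(S)|+1$. It remains to check \eqref{adm} for $(H_{i-1},O_{v_if})$.

By (F2), $\lambda_{S+w}$ is obtained from $\lambda_S$ by letting $w$ enter and continuing deferred acceptance. Call a new offer good if the copy prefers the proposer to its partner at $\lambda_S$. If \eqref{adm} fails, some copy receives two good offers. Stop the first time this happens, say at $f_1$. Until then, exactly the good offers have been accepted. So there are distinct copies $f_1,\dots,f_t$ such that, with indices modulo $t$, $f_{j+1}$ is the first copy after $f_j$ on the list of $\lambda_S(f_j)$ that prefers her to its partner at $\lambda_S$. Starting from $\lambda_S$, move each $\lambda_S(f_j)$ to $f_{j+1}$. The copies on the cycle improve, and each copy skipped by one of these workers prefers its partner to her. We obtain a second stable matching of $\B|S$, a contradiction.

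\medskip\noindent\textbf{Sufficiency.} Pair each non-zero term on the left of \eqref{bal} with an equal term on the right, bijectively. Regard each couple as a \textbf{wire}, directed from its left term to its right term and labeled with their common event. Each $g$ is then a \textbf{gate}, with incoming wires $A_g,B_g$ and outgoing wires $A_g\cup B_g$, $A_g\cap B_g$. The terms $X_w$ are sources, and the non-zero terms $Z_w,Q_j$ are sinks. This network may have directed cycles.

Every label contains $\W$ and does not contain the empty set. Given an ordering of $\W$, let the \textbf{time} of a wire be the size of the shortest initial segment that belongs to its label.

\begin{claim}\label{cyc}
For no ordering is there a directed cycle whose wires all have the same time.
\end{claim}

Suppose that $\Gamma$ is such a cycle. We show that its times remain equal when two consecutive workers $v,w$, following an initial segment $S$, are interchanged. Only the segment $S+v$ changes, and it becomes $S+w$. So we may assume that all labels on $\Gamma$ contain $S+v+w$, that none contains $S$, and that some but not all contain $S+w$. There are two cases.

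\emph{All labels on $\Gamma$ contain $S+v$.} At some gate, $\Gamma$ passes from a label $A$ containing $S+w$ to one that does not. The latter is $A\cap B$, where $B$ is the other incoming label. Then $S+v\in B$ and $S+w\notin B$. Hence $S\notin A\cup B$ and $S+v\in A\cap B$, contrary to \eqref{adm}.

\emph{No label on $\Gamma$ contains $S+v$.} At some gate, $\Gamma$ passes from a label $A$ not containing $S+w$ to one that does, which must be $A\cup B$. Then $S+w\in B$. Hence $S+v\notin A\cup B$ and $S+v+w\in A\cap B$, contrary to \eqref{adm}.

So the times on $\Gamma$ agree for every ordering, and all its labels are equal. This is impossible, because $A_g$ and $B_g$ are not nested.

\medskip
Call an assignment of states, on or off, to the wires \textbf{valid for $S$} if the wire leaving $X_w$ is on exactly when $w\in S$ and, at each gate, the union wire is the OR and the intersection wire is the AND of the incoming wires.

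\begin{claim}\label{uniq}
The only valid assignment for $S$ is the one, $z$, that turns on the wires whose labels contain $S$.
\end{claim}

The assignment $z$ is valid. Valid assignments are the fixed points of a monotone map, so there are a least and a greatest one. If the claim fails, some valid $z'\ne z$ is therefore comparable with $z$. Let $\Delta$ be the set of wires on which they differ; each of these leaves a gate. Order $\W$ so that $S$ is an initial segment.

Suppose that $z'\ge z$, and let $e\in\Delta$ have the largest time. If $e$ is a union wire, an incoming wire of its gate lies in $\Delta$, and its time is at least that of $e$. If $e$ is an intersection wire, an incoming wire has the same time as $e$; it is off in $z$ and on in $z'$. In both cases $e$ has a predecessor in $\Delta$ with the same time. Repeating this step gives a cycle that contradicts Claim~\ref{cyc}. If $z'\le z$, use the smallest time and interchange unions and intersections.

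\medskip
We now build the block. Start at $X_w$ and leave each gate by its intersection wire. The labels strictly decrease, so this path ends at a sink whose label is contained in $X_w$. Each $S$ lies in exactly $|S|$ sinks, so only one sink fails to contain $\W-w$. Hence, if $Z_w\ne\emptyset$, the path ends at $Z_w$. The paths of two such workers end at different sinks and so share no gate. Name the incoming wires of each gate so that these paths always enter through $B_g$.

At every gate, join the wire $B_g$ to the wire $A_g\cap B_g$. This partitions the wires into paths, which we call \textbf{threads}. Assign the thread starting at $X_w$ to $w$, and each thread starting with a union wire to a new auxiliary worker. For each gate, create a copy whose list consists of the workers of $A_g$, $B_g$ and $A_g\cup B_g$, in this order. For each sink $Q_j$, create a copy that accepts only the worker whose thread ends there. Each worker lists the copies along her thread in order, including those at its ends.

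The three workers at a gate are distinct. Labels on a thread are nested, so $A_g$ and $B_g$ lie on different threads. Suppose that the thread starting with $A_g\cup B_g$ returned as, say, $A_g$. A minimal member of $A_g\setminus B_g$ would then be minimal in every label of this cycle, contradicting Claim~\ref{cyc}.

Take a stable matching of $\B|S$. Call a wire on if its worker is present and is not matched with a copy that precedes the wire on her thread. By \eqref{stab}, this assignment is valid for $S$ and determines the matching. By Claim~\ref{uniq}, the matching is unique. A worker whose thread ends at a gate or at some $Q_j$ is the first choice of her last copy. So $w\in S$ is unmatched exactly when her thread ends at $Z_w$ and $S\in Z_w$, that is, when $w\notin C(S)$.
\end{proof}

The identity has a useful numerical consequence. Say that $g$ \textbf{separates} $S$ and $S'$ if one of them lies in $A_g\setminus B_g$ and the other in $B_g\setminus A_g$. Counting the terms of \eqref{bal} that contain both sets shows that the number of gates separating them is
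\begin{equation}\label{count}
N(S,S')=|Z(S)\cap Z(S')|+\min\{|C(S)|,|C(S')|\}-|S\cap S'|.
\end{equation}
Every gate separates some two sets, so $m\le k4^k$ and the condition of Theorem~\ref{one} can be decided by a finite search. For distinct $v,w\notin S$, the right side of \eqref{count} at $S+v,S+w$ is $1+|Z(S+v)\cap Z(S+w)|-\max\{|Z(S+v)|,|Z(S+w)|\}$. Hence
\begin{equation}\label{adj}
N(S+v,S+w)=\begin{cases}1&\text{if }Z(S+v)=Z(S+w),\\0&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Firms with distributional constraints}\label{dist}

Let each worker have one type from a finite set $E$. A \textbf{polymatroid constraint} is an integer-valued, non-decreasing, submodular function $r$ on $2^E$ with $r(\emptyset)=0$. A set of workers is \textbf{feasible} if, for each $K\subseteq E$, at most $r(K)$ of them have types in $K$. The \textbf{greedy} choice function examines the applicants in a priority order and hires each one whose addition keeps the set feasible. It is path-independent and satisfies LAD \citep{F03}.

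We say that $r$ comes from \textbf{nested reserves} if there are finitely many positions, each open to a set of types, such that any two of these sets are nested or disjoint, and $r(K)$ is the number of positions whose set meets $K$.

\begin{theorem}\label{nested}
Let $r$ be a polymatroid constraint. The greedy choice function has a one-to-one decomposition for every finite set of workers with types in $E$ and every priority order if and only if $r$ comes from nested reserves.
\end{theorem}

\begin{proof}
\textbf{Sufficiency.} Make each position a copy that ranks its eligible workers by priority. Fix an order of the positions by non-decreasing size of their sets, and let workers rank the positions open to them in this order. The unique stable matching is obtained by letting the applicants, in priority order, take their first vacant position.

The workers so placed form a feasible set. Suppose that $w$ finds no vacancy, and let $K$ be the set of types all of whose positions are filled at that moment. Consider a position whose set meets $K$, and the type $e$ of its holder. The earlier positions open to $e$ are filled. The later ones have sets containing that of this position, so they meet $K$ and are filled too. Thus $e\in K$. Hence $r(K)$ workers with types in $K$ have been hired, and $K$ contains the type of $w$. By induction, the procedure agrees with the greedy rule.

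\medskip\noindent\textbf{Necessity.} Write $r(a|K)=r(K+a)-r(K)$ and $I(a,b|K)=r(a|K)-r(a|K+b)$. The latter is non-negative and symmetric in $a,b$.

\begin{claim}\label{triple}
For distinct $a,b,c\notin K$, the numbers $I(a,c|K+b)$ and $I(b,c|K+a)$ are not both positive.
\end{claim}

Suppose that they are, and put
\[
\alpha=r(a|K+b)-1,\quad \beta=r(b|K),\quad \gamma=r(c|K+a+b),\quad n=r(a|K)-\alpha+2.
\]
Then $\alpha\ge0$ and $n\ge3$. Listing types in any order and hiring the marginal rank of each gives a feasible set \citep{E70}. Fix such a set of $r(K)$ workers for the types in $K$. It remains feasible after adding workers of types $a,b,c$ in any of the quantities
\[
(\alpha+1,\beta,\gamma),\qquad(\alpha,\beta,\gamma+1),\qquad(r(a|K),0,\gamma+1).
\]
The first vector comes from the order $b,a,c$. The second lies on the segment from the first to the vector of the order $b,c,a$, since $I(a,c|K+b)\ge1$. The third is bounded by the vector of the order $a,c$, since $I(b,c|K+a)\ge1$.

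Consider the following workers, in decreasing priority:
\begin{itemize}
\item a set $P$, formed by the fixed $r(K)$ workers, $\alpha$ workers of type $a$ and $\gamma$ of type $c$;
\item a set $H$ of $\beta$ workers of type $b$;
\item workers $v_1,\dots,v_n$, all of type $a$ except $v_2$, who has type $c$;
\item a set $L$ of $\beta$ workers of type $b$.
\end{itemize}
Let $S_0=P\cup L$ and $S_1=S_0\cup H$. The firm hires all of $S_0+v_i$. It hires $|S_0|$ workers from each $S$ with $S_0\subseteq S\subseteq S_1$. If some of the $v_i$ are added to $S_1$, it hires $P\cup H$ and the first of them.

Take admissible pairs satisfying \eqref{bal}. The \textbf{state} of a gate $g$ at $S$ is $00$, $10$, $01$ or $11$, according to membership of $S$ in $A_g$ and $B_g$. By \eqref{adm}, one arrival cannot change $00$ into $11$. Together with monotonicity, this gives the following rule.
\begin{enumerate}
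\item[($*$)] If a gate has state $10$ or $01$ at $S+v$, and state $00$ at some $S'\supseteq S$, then its states at $S'+v$ and $S+v$ are equal.
\end{enumerate}

\emph{Step 1.} For $i<j$, let $g_{ij}$ be the gate separating $S_0+v_i$ and $S_0+v_j$, which is unique by \eqref{adj}. Its state at $S_0$ is $00$. For $S_0\subseteq S\subseteq S_1$, \eqref{count} gives $N(S,S_0+v_i)=N(S,S_0+v_j)=0$, so its state at $S$ is neither $10$ nor $01$. Adding the members of $H$ one at a time, we find that its state at $S_1$ is $00$. By ($*$) and \eqref{adj}, $g_{ij}$ is also the unique gate separating $S_1+v_i$ and $S_1+v_j$.

\emph{Step 2.} Let $i<j<l$. The rejected set is $L+v_j$ at $S_1+v_i+v_j$, and it is $L+v_l$ at both $S_1+v_i+v_l$ and $S_1+v_j+v_l$. By ($*$) and \eqref{adj}, $g_{jl}$ cannot have state $00$ at $S_1+v_i$, and $g_{il}$ cannot have state $00$ at $S_1+v_j$. Neither state is $11$. So each of these gates separates exactly two of the three couples formed from $S_1+v_i$, $S_1+v_j$ and $S_1+v_l$. Each couple is separated only once, and hence $g_{il}=g_{jl}\ne g_{ij}$. We may thus write $g_l$ for all the gates $g_{il}$ with $i<l$, and $g_2,\dots,g_n$ are distinct.

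\emph{Step 3.} We show by induction on $|V|$, for all $j\ge2$ at once, that $g_j$ has state $00$ at $S_0\cup V$ whenever $V\subseteq\{v_{j+1},\dots,v_n\}$. This holds for $V=\emptyset$. Otherwise let $v_l$ be the first member of $V$, and put $S=S_0\cup(V-v_l)$. By induction, both $g_j$ and $g_l$ have state $00$ at $S$. If the state of $g_j$ at $S+v_l$ is not $00$, it is $10$ or $01$. It is then opposite to its state at $S_0+v_i$ for some $i\in\{1,j\}$. By ($*$), both $g_j$ and $g_l$ separate $S+v_i$ and $S+v_l$, contradicting \eqref{adj}.

\emph{Step 4.} Let $S=S_0\cup\{v_3,\dots,v_n\}$, which has exactly $r(a|K)$ workers of type $a$. By Step 3 and ($*$), $g_2$ separates $S+v_1$ and $S+v_2$. But $v_n$ is rejected from $S+v_1$, because of the bound $r(K+a)$, and is hired from $S+v_2$, by the third feasible vector. This contradicts \eqref{adj} and proves the claim.

\begin{claim}
A polymatroid constraint with the property in Claim~\ref{triple} comes from nested reserves.
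\end{claim}

The difference $t=I(a,b|K)-I(a,b|K+c)$ is symmetric in $a,b,c$. By the property, at least two of $I(a,b|K+c)$, $I(a,c|K+b)$ and $I(b,c|K+a)$ vanish. Hence
\[
t=\min\{I(a,b|K),I(a,c|K),I(b,c|K)\},
\]
and the minimum is attained at least twice. This equation determines $r(K+a+b+c)$ from the values on smaller sets. So a constraint with the property is determined by its values on sets of at most two types.

For each integer $h\ge1$, consider the types with $r(\{a\})\ge h$, and relate two distinct ones when $I(a,b|\emptyset)\ge h$. Since the minimum above is attained twice, this defines a partition. Create one position for each class of each partition. Each class at level $h+1$ lies in a class at level $h$, so these are nested reserves. Exactly $r(\{a\})$ positions are open to $a$, and exactly $I(a,b|\emptyset)$ are open to both $a$ and $b$. Their constraint $r'$ therefore agrees with $r$ on sets of at most two types.

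For $r'$, the number $I(a,c|K+b)$ counts the positions open to $a$ and $c$ and to no type in $K+b$. Since the reserves are nested, $r'$ has the property as well. Thus $r=r'$.
\end{proof}

\begin{example}
A firm has two positions, one open to types $a$ and $c$ and the other to types $b$ and $c$. Five workers have types $b,a,c,a,b$, in decreasing priority. This is the set of workers in the proof of Claim~\ref{triple}, with $K=\emptyset$, $\alpha=\gamma=0$, $\beta=1$ and $n=3$. So the greedy choice function has no one-to-one decomposition. It satisfies LAD, so Theorem~\ref{main} represents it by at most two copies in every market whose other firms satisfy LAD. But no fixed one-to-one block, of any size, works in all these markets.\hfill$\Diamond$
\end{example}

\section{Final remarks}\label{fin}

For path-independent firms, a change in the notion of stability is needed to obtain an isomorphic one-to-one associated market exactly when the original market is not regular. Under LAD it is never needed. Since the copies of Theorem~\ref{main} are built from the stable set, that theorem describes the structure of the set and is not a method for computing it. When the copies must be fixed before the workers report their preferences, Theorems~\ref{two}--\ref{nested} apply.

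Allowing ties in the lists of a one-to-one block, with only strict improvements counted as blocking, does not enlarge the class in Theorem~\ref{one}. A matching that is stable after the ties are broken was stable before, so breaking the ties of a decomposition gives another decomposition.

Two questions remain open. The first is whether a choice function that has a one-to-one decomposition always has one of polynomial size; our bound is exponential. The second is whether the embedding of \citet{K26} can also be made an isomorphism in many-to-many markets, where the agents on both sides must be split.

\end{document}
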